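# Learning with unknown label powersets in polynomial time, with application to Bayes-optimal multi-label classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional distribution of $n$ labels given the features splits uniquely into irreducible factors, called minimal label powersets. Methods that exploit this decomposition begin by identifying it, and their guarantees require either a faithfulness-type assumption or an oracle for independence tests of unbounded order. Without these, identification can take exponentially many examples. We show that it can be bypassed. We give two algorithms that come within $\varepsilon$ of the Bayes classifier, for both the subset 0/1 loss and the F-measure. They assume no faithfulness, composition or positivity, and no bound on the number or the size of the powersets. The first works with any base learner that can fit the labels inside a powerset. Its cost is polynomial in $n$, $1/\varepsilon$ and the largest number of classes of a powerset. With no bound on the classes, its cost is $n^{O(\log(1/\varepsilon))}$, and we prove a matching black-box lower bound. The second applies when every powerset has a Markov boundary of at most $k$ out of $d$ binary features. It uses $\mathrm{poly}(n,2^k,\log d,1/\varepsilon)$ examples and $d^k$ times polynomial time, however complicated the dependence inside the powersets.

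## 1. Introduction

A label powerset is a set of labels that is independent of the remaining labels once the features are known. The minimal ones give the finest factorization of $p(\mathbf y\mid\mathbf x)$ over disjoint sets of labels. Gasse et al. (2014) built a multi-label classification (MLC) method on this fact. They learn a Bayesian network with their H2PC algorithm, read the minimal label powersets and their Markov boundaries from the graph, and train one multi-class classifier per powerset. The method addresses a question that they raise explicitly: which part of the dependence between labels must be captured in order to classify well?

Their graphical results assume faithfulness. Later work weakened this assumption (Gasse et al., 2015) and then removed it (Gasse and Aussem, 2016a), but the general procedure needs correct answers to tests that condition on all the features and on arbitrarily many labels. No sample of polynomial size supplies such answers. Thus these results do not tell us whether a problem that is easy when its decomposition is known remains easy when the decomposition is hidden.

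In this study, we show that it does, in both cases that motivate the decomposition.

- **Few classes.** If each minimal label powerset takes at most $s$ values, then $\mathrm{poly}(n,s,1/\varepsilon)$ calls to a base learner produce a partition on which the label powerset method is $\varepsilon$-optimal (Theorem 3). Recovering the true partition in this setting includes learning a noisy parity of about $\log_2 s$ labels, for which the known algorithms take time $n^{\Omega(\log s)}$.
- **Few relevant features.** If each minimal label powerset has a Markov boundary of bounded size, an $\varepsilon$-optimal classifier can be learned in polynomial time (Theorem 4). Recovering the true partition in this setting takes $\Omega(2^{n/2})$ examples (Theorem 6).

When neither condition holds, the cost of not knowing the decomposition is $n^{O(\log(1/\varepsilon))}$, and this is tight for black-box methods (Theorems 3 and 5).

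The common reason is that both losses can be optimized from expectations of products of $[0,1]$-valued functions of single labels. Such a product can only decrease when a factor is added. A dependence therefore matters only as long as the partial product is not negligible, and in that range it can be detected.

Section 2 fixes the setting and reviews existing decomposition strategies. Section 3 presents the two algorithms, Section 4 applies them to MLC, and Section 5 gives the lower bounds. Sections 6 and 7 discuss consequences and open questions. All proofs are in the Appendix.

## 2. Preliminaries

The feature vector $\mathbf X$ takes values in an arbitrary measurable space, and the label vector $\mathbf Y$ in $\{0,1\}^n$, with $n\ge2$. Examples are independent draws from their joint distribution $p$. We identify labels with their indices in $[n]$, and write $p_C(\cdot\mid\mathbf x)$ for the conditional distribution of $\mathbf Y_C$. Total variation distance is denoted by $\mathrm{TV}$. The accuracy and confidence parameters $\varepsilon,\xi,\gamma,\delta$ lie in $(0,1/2]$.

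### 2.1. Label powersets

A set $B\subseteq[n]$ is a *label powerset* if $\mathbf Y_B\perp\!\!\!\perp\mathbf Y_{[n]\setminus B}\mid\mathbf X$. For every distribution, these sets are closed under complement and intersection (Gasse et al., 2014, Lemma 8). The minimal nonempty ones, $B_1,\dots,B_L$, therefore partition $[n]$, and

$$p(\mathbf y\mid\mathbf x)=\prod_{j=1}^L p_{B_j}(\mathbf y_{B_j}\mid\mathbf x).\tag{1}$$

The *classes* of $B$ are the values of $\mathbf Y_B$ that have positive probability. A *Markov blanket* of $B$ in $\mathbf X$ is a set of features that determines $p_B(\cdot\mid\mathbf x)$, and a *Markov boundary* is a minimal blanket.

**Definition 1.** A set of labels is *pure* if it is contained in one $B_j$. A partition $\pi$ of $[n]$ is *sound* if all its cells are pure. A *group* is a set $J$ of cells of $\pi$, and it is pure if its union $U(J)$ is pure. The dependence of a group is

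$$\mathrm{dep}_{\mathbf x}(J)=\mathrm{TV}\Big(p_{U(J)}(\cdot\mid\mathbf x),\ \bigotimes_{C\in J}p_C(\cdot\mid\mathbf x)\Big),\qquad \mathrm{dep}(J)=\mathbb E\,\mathrm{dep}_{\mathbf X}(J).$$

### 2.2. Base learners and product queries

A *model* for $C$ is a conditional distribution $q_C(\cdot\mid\mathbf x)$ on $\{0,1\}^C$. It is *$\eta$-accurate* if $\mathbb E\,\mathrm{TV}(q_C(\cdot\mid\mathbf X),p_C(\cdot\mid\mathbf X))\le\eta$.

**Definition 2.** A *base learner* $\mathcal A$ takes a set $C$ and parameters $\eta,\delta$, draws its own examples, and returns a model for $C$. If $C$ is pure, the model is $\eta$-accurate with probability at least $1-\delta$. Otherwise the model is arbitrary.

We count as one step a call to $\mathcal A$, and also each evaluation of a model, draw from it, or computation of the mean of a product function under it. These operations are immediate for a multi-class classifier that lists its class probabilities.

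**Definition 3.** A *product query* $g$ assigns to every $\mathbf x$ functions $g_1^{\mathbf x},\dots,g_n^{\mathbf x}:\{0,1\}\to[0,1]$. We write

$$g_C^{\mathbf x}(\mathbf y)=\prod_{i\in C}g_i^{\mathbf x}(y_i),\qquad P_g(\mathbf x)=\mathbb E\big[g_{[n]}^{\mathbf x}(\mathbf Y)\mid\mathbf x\big].$$

A function $\hat P$ is a *$(\xi,\gamma)$-estimate* of $g$ if $\Pr(|\hat P(\mathbf X)-P_g(\mathbf X)|>\xi)\le\gamma$.

The dependence of $g$ on $\mathbf x$ is unrestricted. In Section 3, evaluating $g$ counts as one step.

### 2.3. Decomposition strategies

Under faithfulness, the minimal label powersets and their boundaries can be read from a Bayesian network (Gasse et al., 2014, Theorems 6 and 7). Gasse et al. (2015) identify them under the composition property alone. Gasse and Aussem (2016a) identify the irreducible factors of any distribution with $O(n^2)$ conditional independence tests. All three results take the tests to be correct.

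Tests of low order can miss dependence that affects the prediction. Consider three labels, no features, and

$$p(000)=0.12,\qquad p(100)=p(010)=p(001)=0.24,\qquad p(111)=0.16 .$$

The labels are pairwise independent, each with mean $0.4$. Given perfect tests, H2PC returns the empty graph. The resulting prediction $000$ has half the Bayes accuracy.

Tests of high order are expensive. General algorithms for Markov random fields of order $t$ take time $n^{O(t)}$ and require bounded interactions (Klivans and Meka, 2017). Bogdanov and Wang (2020) find hidden variable partitions in polynomial time, but they may evaluate the unknown function at points of their choice. Here we observe only random examples, usually one per feature vector.

## 3. The algorithms

Both algorithms estimate one product query. Section 4 turns them into classifiers.

### 3.1. Label powerset merging

LP-MERGE (Algorithm 2) receives a sound partition $\pi$ and a model $q_C$ for each cell. The factorized model $q=\bigotimes_C q_C$ answers the query $g$ with

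$$Q_g(\mathbf x)=\prod_{C\in\pi}\big(1-\hat f_C(\mathbf x)\big),\qquad \hat f_C(\mathbf x)=1-\mathbb E_{q_C(\cdot\mid\mathbf x)}\,g_C^{\mathbf x}.$$

One may think of $\hat f_C$ as the probability that cell $C$ fails the query. LP-MERGE either certifies the answer $Q_g$ or merges cells that belong to the same powerset.

It has a *general mode*, and a *few-class mode* for use when every $B_j$ has at most $s$ classes. Put $\beta=\xi/4$ and $\lambda=\ln(1/\beta)$, and set the remaining parameters as follows.

| Mode | Auxiliary parameter | $\tau$ | $\kappa$ |
|---|---|---|---|
| general | $r=\lceil e^2(\lambda+2)\rceil$ | $\beta$ | $\beta\gamma/(3(n+1)^{r+1})$ |
| few-class | $\rho=(\beta/(2sn))^2$ | $\rho^2/2$ | $\gamma\rho/(30n^2s^3)$ |

In both modes, $\alpha=\kappa/(3n)$ and $\eta=\min\{\alpha/(n+3),\ \gamma\tau/(3n)\}$.

Fix an order of the cells. The *horizon* $H(\mathbf x)$ is the shortest initial segment on which $\sum_C\hat f_C(\mathbf x)>\lambda$, or all of $\pi$ if there is none. The groups *suggested by* $\mathbf x$ are

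$$\mathcal J(\mathbf x)=\Big\{I,\ I\cup\{C\}\ :\ I\subseteq H(\mathbf x),\ C\in H(\mathbf x),\ \prod_{C'\in I}\hat f_{C'}(\mathbf x)\ge\tau\Big\}.$$

This family is closed under taking subsets. Summing the products over all $I\subseteq H(\mathbf x)$ gives $\prod_{C\in H(\mathbf x)}(1+\hat f_C)\le e^{\lambda+1}$. Hence

$$|\mathcal J(\mathbf x)|\le (n+1)e/(\beta\tau),\tag{2}$$

and depth-first search lists the family in polynomial time.

> **Algorithm 1** *DEP*
>
> **Require:** a group $J$ and the models of its cells
> **Ensure:** a statistic $\mathrm{DEP}(J)$
>
> 1. Call $\mathcal A$ on $U(J)$ with accuracy $\eta$, obtaining $q_J$.
> 2. Let $E_{\mathbf x}$ be the set of label vectors on which $q_J(\cdot\mid\mathbf x)>\bigotimes_{C\in J}q_C(\cdot\mid\mathbf x)$.
> 3. Draw fresh examples $(\mathbf X,\mathbf Y)$ and, for each, draw $\mathbf Y'$ from $\bigotimes_{C\in J}q_C(\cdot\mid\mathbf X)$.
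> 4. Return the mean of $\mathbb 1[\mathbf Y_{U(J)}\in E_{\mathbf X}]-\mathbb 1[\mathbf Y'\in E_{\mathbf X}]$, using enough examples for accuracy $\eta$.

> **Algorithm 2** *LP-MERGE*
>
> **Require:** a sound partition $\pi$, its models, a query $g$
> **Ensure:** a coarser partition, or *accept*
>
> **Phase I:** *choose the candidates*
> 1. In general mode, let $\mathcal J$ consist of all groups of at most $r$ cells.
> 2. In few-class mode, let $\mathcal J$ be the union of $\mathcal J(\mathbf x)$ over $\lceil(3/\gamma)\ln(2/\delta)\rceil$ fresh feature vectors.
>
> **Phase II:** *test and merge*
>
> 3. Flag every $J\in\mathcal J$ with $|J|\ge2$ and $\mathrm{DEP}(J)>3\alpha(|J|-1)$.
> 4. If no group is flagged, accept. Otherwise merge the cells of an inclusion-minimal flagged group.

**Theorem 1.** *Let $\pi$ be sound and let its models be $\eta$-accurate. With probability at least $1-\delta$, either LP-MERGE returns a sound partition with fewer cells, or it accepts and $Q_g$ is a $(\xi,\gamma)$-estimate of $g$. The number of steps and $1/\eta$ are at most*

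1. *$n^{O(\log(1/\xi))}\,\mathrm{poly}(1/\gamma,\log(1/\delta))$ in general mode, which is valid for every $p$;*
2. *$\mathrm{poly}(n,s,1/\xi,1/\gamma,\log(1/\delta))$ in few-class mode, which is valid when every $B_j$ has at most $s$ classes.*

### 3.2. Markov boundary chains

MB-CHAIN (Algorithm 3) needs no base learner. Suppose there are $d$ discrete features. A *view* is a set $a$ of $k$ features, and we assume that each $\mathbf X_a$ takes at most $K$ values. For binary features, $K=2^k$.

Each view keeps a set $T_a$ of labels that it has predicted well so far. It conditions on these labels when predicting the next one. The true view of a powerset will keep every label of that powerset, and possibly many others. The main point of the analysis is that the extra labels do not make the conditioning event too rare.

Given a reference sample, let $\hat M_a(T,\mathbf x)$ be the mean of $g_T^{\mathbf x}(\mathbf y')$ over its examples $(\mathbf x',\mathbf y')$ with $\mathbf x'_a=\mathbf x_a$. If there are none, set it to $1$. At step $i$, view $a$ has a prediction and an indicator of being *awake*:

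$$e_{a,i}(\mathbf x)=\frac{\hat M_a(T_a\cup\{i\},\mathbf x)}{\hat M_a(T_a,\mathbf x)},\qquad \omega_{a,i}(\mathbf x)=\mathbb 1\big[\hat M_a(T_a,\mathbf x)\ge\theta\big].$$

Here $T_a$ is taken at the start of the step, and $0/0=0$. We write $Z_i=g_i^{\mathbf X}(Y_i)$ and $W_i=Z_1\cdots Z_i$, with $W_0=1$. The parameters are $\theta=\xi/3$ and $\sigma=\theta^2\gamma/(7n^2)$.

> **Algorithm 3** *MB-CHAIN*
>
> **Require:** a query $g$ and a bound $k$
> **Ensure:** an estimate of $g$
>
> 1. Draw the reference sample. Set $T_a\leftarrow\emptyset$ for every view.
> 2. For $i=1,\dots,n$:
>    - (a) Draw a fresh sample, with empirical mean $\hat{\mathbb E}$. Set $\phi_i\leftarrow0$.
>    - (b) While some view $a$ has $\hat{\mathbb E}\big[W_{i-1}\omega_{a,i}\big((Z_i-\phi_i)^2-(Z_i-e_{a,i})^2\big)\big]>2\sigma^2$, replace $\phi_i$ by $e_{a,i}$ wherever $\omega_{a,i}=1$.
>    - (c) Add $i$ to $T_a$ for every view with $\hat{\mathbb E}\big[W_{i-1}\omega_{a,i}|\phi_i-e_{a,i}|\big]\le4\sigma$.
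> 3. Return $\prod_i\phi_i$.

**Theorem 2.** *Suppose every $B_j$ has a Markov blanket in $\mathbf X$ of size at most $k$. With probability at least $1-\delta$, MB-CHAIN returns a $(\xi,\gamma)$-estimate of $g$. The sample size and the time to evaluate the estimate are $\mathrm{poly}(n,K,k\log d,1/\xi,1/\gamma,\log(1/\delta))$. The training time is $d^k$ times such a polynomial.*

## 4. Application to multi-label learning

We consider two scores for a prediction $\mathbf h\in\{0,1\}^n$. The subset accuracy is $\mathbb 1[\mathbf y=\mathbf h]$. The F-measure is $2\,\mathbf y\cdot\mathbf h/(|\mathbf y|+|\mathbf h|)$, where $|\cdot|$ counts ones and the value at $\mathbf y=\mathbf h=\mathbf 0$ is $1$. The *regret* of a classifier is the expected score of the Bayes classifier minus its own.

### 4.1. Related work

The Bayes classifier for subset accuracy is the conditional mode (Dembczyński et al., 2012a). It can be approximated from prefix probabilities by pruned search (Dembczyński et al., 2012b; Kumar et al., 2013). The F-measure is maximized by sorting, once for each value of $|\mathbf h|$ (Dembczyński et al., 2011), and Gasse and Aussem (2016b) adapt this procedure to a given decomposition. We reuse these inference methods. Our contribution is to learn their inputs when the decomposition is unknown. Label structure has also been estimated heuristically, from classification errors (Zhang and Zhang, 2010) or co-occurrences (Szymański et al., 2016).

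Several tools in our proofs are borrowed. DEP is a Scheffé test (Devroye and Lugosi, 2001). The general mode uses the inclusion-exclusion argument of Even et al. (1998). The rank step in Lemma 9 adapts the lower bound on sample spaces of Alon et al. (1986). Auditing a model on the questions it will be asked is in the spirit of Dwork et al. (2021).

In MB-CHAIN, the views act as specialists (Freund et al., 1997), combined by the decision list update of Tosh and Hsu (2022) and Globus-Harris et al. (2022). The closest predecessor is Strehl et al. (2007), who learn unknown parent sets when the outputs are conditionally independent one by one. The sets $T_a$ are what allows unknown dependent blocks of arbitrary size.

### 4.2. From product queries to classifiers

Fix $\varepsilon$ and put

$$w=\lceil3/\varepsilon\rceil,\quad N=\lceil48n/\varepsilon\rceil,\quad R=2nw+nN+1,\quad \xi=\varepsilon/12,\quad\gamma=\varepsilon/(2R).$$

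For subset accuracy, we run a beam search of width $w$. At level $i$, extend each retained prefix by $0$ and by $1$, estimate the probabilities of the extensions, and retain the $w$ best, or all of them if there are fewer. Break ties lexicographically and output the best vector of level $n$. The indicator of the $j$-th extension at level $i$ is a product query. Its dependence on $\mathbf x$ is determined by the estimates of the earlier levels.

For the F-measure, the expected score of $\mathbf h\ne\mathbf 0$ is

$$2\sum_i h_i\int_0^1 t^{|\mathbf h|-1}\,\mathbb E\big[Y_i\,t^{|\mathbf Y|}\mid\mathbf x\big]\,dt,\tag{3}$$

and that of $\mathbf 0$ is $p(\mathbf 0\mid\mathbf x)$. Each $y_it^{|\mathbf y|}$ is a product query, with $0^0=1$. We replace the integral by the mean over $t\in\{0,1/N,\dots,(N-1)/N\}$, insert the estimates, and maximize by sorting.

The two procedures ask at most $R$ queries in total.

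### 4.3. Main results

To use LP-MERGE, start from the partition into singletons. Train a model for each cell, and submit the above queries in order, answering each with $Q_g$. After a merge, start again from the new partition. Stop when all the queries are accepted.

**Theorem 3.** *Let $\mathcal A$ be a base learner for $p$. With probability at least $1-\delta$, this procedure returns a sound partition $\pi$ and a model $q=\bigotimes_{C\in\pi}q_C$ with the following properties. The mode of $q(\cdot\mid\mathbf x)$ has regret at most $\varepsilon$ for subset accuracy, and its F-measure maximizer has regret at most $\varepsilon$ for the F-measure. The number of steps and the inverse of the accuracy requested from $\mathcal A$ are at most*

1. *$n^{O(\log(1/\varepsilon))}\,\mathrm{poly}(\log(1/\delta))$ for every $p$;*
2. *$\mathrm{poly}(n,s,1/\varepsilon,\log(1/\delta))$ if every minimal label powerset has at most $s$ classes.*

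The mode of $q$ is computed cell by cell. The first classifier is thus the label powerset classifier of Gasse et al. (2014), run on a partition that may be strictly finer than the true one. In the second case, the whole label vector may still have $s^L$ classes.

To use MB-CHAIN, apply it to the queries in order, each time with fresh examples.

**Theorem 4.** *Suppose every minimal label powerset has a Markov blanket of at most $k$ out of $d$ features, and any $k$ features take at most $K$ joint values. From $\mathrm{poly}(n,K,k\log d,1/\varepsilon,\log(1/\delta))$ examples, and in $d^k$ times such a polynomial time, one can learn classifiers for subset accuracy and for the F-measure that both have regret at most $\varepsilon$, with probability at least $1-\delta$.*

All polynomials denoted by $\mathrm{poly}$ have absolute degree. In Theorem 4, the feature distribution is arbitrary, and a single factor may have exponentially many free parameters.

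## 5. Lower bounds

A *black-box method* may draw any fixed finite number of examples, compute without limit, and call $\mathcal A$. It must succeed for all answers allowed by Definition 2. If it knew the decomposition, one call per powerset at accuracy $\varepsilon/(2n)$ would suffice.

**Theorem 5.** *Let $1\le r\le m$ be integers and $n=2m+1$. Consider a black-box method that makes at most $2^{\sqrt m}/8$ calls, all with $\eta\ge(2/\sqrt m)^r$. There are a distribution and a base learner for which its regret for subset accuracy exceeds $e^{-2r}/8$ with probability at least $1/4$.*

Take $\varepsilon=e^{-2r}/8$ and $m\ge\max\{r,16\}$. Unless it makes $2^{\Omega(\sqrt n)}$ calls, a black-box method must then request accuracy $n^{-\Omega(\log(1/\varepsilon))}$. This matches the first case of Theorem 3 up to a constant in the exponent.

The next result, a standard birthday argument, shows that Theorem 4 cannot be obtained by first identifying the powersets, even when $k=0$.

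**Theorem 6.** *Suppose there are no features. It takes $\Omega(2^{n/2})$ examples to distinguish, with probability $2/3$, independent uniform labels from a distribution that is at total variation distance at least $1/5$ from the product of its two marginals across every nontrivial split of the labels.*

With few classes, the obstacle to identification is computational. Let one label be a noisy parity of $b$ out of $n-1$ uniform labels, so that $s=2^{b+1}$. Finding its powerset is the sparse noisy parity problem. For small $b$, this costs $n^{\Omega(b)}$ with statistical queries (Blum et al., 1994), and the known improvements over exhaustive search affect only the constant in the exponent (Valiant, 2015). The same problem, with a parity of $k$ features, is the obstacle to replacing $d^k$ by $d^{o(k)}$ in Theorem 4.

## 6. Discussion & practical applications

These results separate the dependence that exists from the dependence that the two scores can use. In few-class mode, it is enough to examine groups of cells that have a non-negligible chance of failing a query together, plus one further cell. By (2), each example suggests only polynomially many such groups. A parity hidden among many noisy labels may go undetected, but it then has little effect on the queries.

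This agrees with an observation of Gasse and Aussem (2016b): a learned decomposition containing false independencies can predict as well as the true one, or better. It also suggests a practical rule. Groups should be proposed from the likely joint failures of the current model, and merged when a joint model passes a held-out test.

The exponents in our bounds are large and have not been optimized, and we report no experiments. Theorem 3 also requires the base learner to handle subsets of a powerset, which is more than a method that knows the decomposition would need. This holds for learners whose target family is closed under marginalizing labels. Theorem 4 has no such requirement.

## 7. Conclusion & avenues for future research

We showed that unknown label powersets can be exploited in polynomial time when they have few classes or few relevant features, with no assumption on the form of their dependence. For arbitrary powersets, we determined the black-box cost of not knowing them. To our knowledge, these are the first polynomial-time, finite-sample guarantees of this generality for the label powerset approach.

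Three questions remain open. The first is the optimal sample size in Theorem 4 among efficient algorithms. The second is what can be guaranteed when a useful factorization holds only up to a constant error. The third is whether the results extend from independent powersets to powersets that are linked by an unknown sparse directed graph.

## Appendix

We often use the inequality $|\prod a_l-\prod b_l|\le\sum|a_l-b_l|$ for numbers in $[0,1]$, and its analogue for the total variation distance between product measures. Marginalization shows that $\mathrm{dep}_{\mathbf x}$ is monotone under inclusion. If $\pi$ is sound and $J_1,\dots,J_t$ are the parts of a group $J$ that lie in the different minimal powersets, then (1) gives

$$\mathrm{dep}_{\mathbf x}(J)\le\sum_{l=1}^t\mathrm{dep}_{\mathbf x}(J_l).\tag{4}$$

**Lemma 7.** *Under the hypotheses of Theorem 1, the following holds with probability at least $1-\delta/2$. If LP-MERGE merges a group, that group is pure. If it accepts, every pure $J\in\mathcal J$ has $\mathrm{dep}(J)\le\kappa$.*

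*Proof.* Allow failure probability $\delta/(4|\mathcal J|)$ for each call to $\mathcal A$ and each empirical mean. By Hoeffding's inequality, a mean needs $O(\eta^{-2}\log(|\mathcal J|/\delta))$ examples. Assume that nothing fails.

Write $\bar q=\bigotimes_{C\in J}q_C$. Its mean distance to $\bigotimes_{C\in J}p_C$ is at most $n\eta$. The statistic $\mathrm{DEP}(J)$ is within $\eta$ of $\mathbb E[p_{U(J)}(E_{\mathbf X})-\bar q(E_{\mathbf X})]$. Hence $\mathrm{DEP}(J)\le\mathrm{dep}(J)+\alpha$ for every $J$.

By the choice of $E_{\mathbf x}$, we have $q_J(E_{\mathbf x})-\bar q(E_{\mathbf x})=\mathrm{TV}(q_J,\bar q)$. Therefore, at each $\mathbf x$,

$$p_{U(J)}(E_{\mathbf x})-\bar q(E_{\mathbf x})\ge \mathrm{dep}_{\mathbf x}(J)-2\,\mathrm{TV}(q_J,p_{U(J)})-\sum_{C\in J}\mathrm{TV}(q_C,p_C).$$

For pure $J$, this gives $\mathrm{DEP}(J)\ge\mathrm{dep}(J)-(n+3)\eta\ge\mathrm{dep}(J)-\alpha$.

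A nonempty pure group in $\mathcal J$ that is not flagged thus has

$$\mathrm{dep}(J)\le3\alpha(|J|-1)+\alpha\le\kappa.$$

This includes single cells, whose dependence is zero, and proves the second claim.

Suppose a minimal flagged group $J$ has $t\ge2$ pure parts as in (4). The parts belong to $\mathcal J$ and are not flagged. Then

$$\mathrm{DEP}(J)\le3\alpha(|J|-t)+t\alpha+\alpha\le3\alpha(|J|-1),$$

a contradiction. ∎

In the next two lemmas, $V_1,\dots,V_m$ are random variables in $[0,1]$. Put $f_l=1-\mathbb EV_l$ and $f_J=\prod_{l\in J}f_l$. Let $D(J)$ be the total variation distance between the law of $(V_l)_{l\in J}$ and the product of its marginals.

**Lemma 8** (after Even et al., 1998). *If $\sum_lf_l\le\lambda+2$ and $r\ge e^2(\lambda+2)$ is an integer, then*

$$\Big|\mathbb E\prod_lV_l-\prod_l\mathbb EV_l\Big|\le2e^{-r}+\sum_{|J|\le r}D(J).$$

*Proof.* Let $S_j$ denote the $j$-th elementary symmetric polynomial. For $u\in[0,1]^m$, the Bonferroni inequalities give

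$$\Big|\prod_l(1-u_l)-\sum_{j<r}(-1)^jS_j(u)\Big|\le S_r(u).$$

Apply this to $u_l=1-V_l$ and to $u_l=f_l$. Since $|\mathbb E\prod_{l\in J}(1-V_l)-f_J|\le D(J)$, the difference in the statement is at most $2S_r(f)+\sum_{|J|\le r}D(J)$. Finally,

$$S_r(f)\le(\lambda+2)^r/r!\le(e(\lambda+2)/r)^r\le e^{-r}.\qquad∎$$

**Lemma 9.** *Suppose $(V_1,\dots,V_m)$ takes at most $s$ values, and let $0<\rho\le1$. Assume that $D(I\cup\{l\})\le\rho/(5s)$ for every $l$ and every $I$ with $f_I\ge\rho^2$. Then*

$$\Big|\mathbb E\prod_lV_l-\prod_l\mathbb EV_l\Big|\le2sm\sqrt\rho .$$

*Proof.* Put $\zeta=\rho/(5s)$, $\mu_l=\mathbb EV_l$, $G_l=V_l-\mu_l$ and $v_l=\mathbb EG_l^2$. Write $G_J$ and $v_J$ for the products over $J$. Note that $|G_l|\le1$ and $v_l\le\mathbb E(1-V_l)^2\le f_l$. The family $\mathcal K=\{J:v_J\ge\rho\}$ contains $\emptyset$ and is closed under taking subsets.

We first show that $|\mathcal K|\le s$. For $I,J\in\mathcal K$ we have $f_{I\cup J}\ge v_Iv_J\ge\rho^2$, so $D(I\cup J)\le\zeta$. Under the product of the marginals, $G_IG_J$ has mean $v_J$ if $I=J$, and mean zero otherwise. Its true mean differs from this by at most $2\zeta$. As $\rho-2\zeta>2s\zeta$, the Gram matrix of any $s+1$ of the variables $G_J$, $J\in\mathcal K$, would be strictly diagonally dominant, hence nonsingular. This is impossible for functions on $s$ points.

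Now expand

$$\prod_lV_l=\sum_{J\subseteq[m]}G_J\prod_{l\notin J}\mu_l .$$

The term $J=\emptyset$ is $\prod_l\mu_l$. Each other term with $J\in\mathcal K$ has mean at most $2\zeta$ in absolute value.

Every $J\notin\mathcal K$ has a shortest initial segment outside $\mathcal K$. It has the form $I\cup\{l\}$, where $I\in\mathcal K$ and $l$ exceeds every element of $I$. The terms that share this segment add up to

$$G_{I\cup\{l\}}\prod_{j<l,\ j\notin I}\mu_j\prod_{j>l}V_j .$$

The absolute mean of this sum is at most

$$\mathbb E|G_{I\cup\{l\}}|\le\sqrt{v_{I\cup\{l\}}}+\zeta\le\sqrt\rho+\zeta.$$

There are at most $sm$ pairs $(I,l)$. The total error is therefore at most $2s\zeta+sm(\sqrt\rho+\zeta)\le2sm\sqrt\rho$. ∎

The tests measure dependence on average over $\mathbf X$, whereas the suggested groups may differ at every $\mathbf x$. The next lemma passes from the average to the point, for all groups at once.

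**Lemma 10.** *Suppose every $B_j$ has at most $s$ classes. There is a function $\Lambda\ge0$ with $\mathbb E\Lambda(\mathbf X)\le ns^2$ such that, for almost every $\mathbf x$ and every pure group $J$,*

$$\mathrm{dep}_{\mathbf x}(J)\le2n\,\Lambda(\mathbf x)\,\mathrm{dep}(J).$$

*Proof.* Fix a minimal powerset $B$. Let $\mathcal V$ be the subspace of $L^1$ spanned by the functions $p_B(u\mid\mathbf x)\,p_B(u'\mid\mathbf x)$, where $u,u'$ are classes of $B$. Its dimension is at most $s^2$.

By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one (Lindenstrauss and Tzafriri, 1977). Let $\Lambda_B$ be the sum of the absolute values of such a basis of $\mathcal V$. Then $\mathbb E\Lambda_B\le s^2$, and every $F\in\mathcal V$ satisfies $|F(\mathbf x)|\le\Lambda_B(\mathbf x)\,\mathbb E|F|$ almost everywhere.

Let $S,T\subseteq B$ be disjoint. Since $\sum_up_B(u\mid\mathbf x)=1$, each function

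$$\mathbf x\mapsto p(\mathbf y_S,\mathbf y_T\mid\mathbf x)-p(\mathbf y_S\mid\mathbf x)\,p(\mathbf y_T\mid\mathbf x)$$

lies in $\mathcal V$. Put $t_{S,T}(\mathbf x)=\mathrm{TV}(p_{S\cup T},p_S\otimes p_T)$, all conditioned on $\mathbf x$. Summing over $(\mathbf y_S,\mathbf y_T)$ gives $t_{S,T}(\mathbf x)\le\Lambda_B(\mathbf x)\,\mathbb Et_{S,T}$. Only finitely many functions are involved, so a single null set suffices.

Let $J=\{C_1,\dots,C_j\}$ lie in $B$, and let $t_l=t_{S,T}$ for $S=C_1\cup\dots\cup C_{l-1}$ and $T=C_l$. The triangle inequality gives both $\mathrm{dep}_{\mathbf x}(J)\le\sum_lt_l(\mathbf x)$ and $t_l(\mathbf x)\le2\,\mathrm{dep}_{\mathbf x}(J)$. Hence $\mathrm{dep}_{\mathbf x}(J)\le2n\Lambda_B(\mathbf x)\,\mathrm{dep}(J)$. Take $\Lambda=\sum_B\Lambda_B$. ∎

**Proof of Theorem 1.** The bounds on the cost follow from the parameter values and (2). Assume the event of Lemma 7. Any merge is then sound, so suppose that the algorithm accepts.

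Let $f_C(\mathbf x)=1-\mathbb E[g_C^{\mathbf x}\mid\mathbf x]$. By Markov's inequality, outside a set of probability $n\eta/\tau\le\gamma/3$,

$$\sum_{C\in\pi}|f_C(\mathbf x)-\hat f_C(\mathbf x)|\le\tau\le\beta.\tag{5}$$

Write $H=H(\mathbf x)$ and $P_H=\mathbb E[\prod_{C\in H}g_C^{\mathbf x}\mid\mathbf x]$. We claim that, outside a further set of probability $2\gamma/3$,

$$\Big|P_H-\prod_{C\in H}(1-f_C)\Big|\le2\beta.\tag{6}$$

*General mode.* By Lemma 7 and (4), every group of at most $r$ cells has $\mathrm{dep}(J)\le n\kappa$. There are at most $(n+1)^r$ such groups. Thus $\sum_{|J|\le r}\mathrm{dep}_{\mathbf x}(J)\le\beta$ outside a set of probability $\gamma/3$. By (5), $\sum_{C\in H}f_C\le\lambda+2$. Apply Lemma 8 to the variables $g_C^{\mathbf x}(\mathbf Y)$, $C\in H$, under $p(\cdot\mid\mathbf x)$. Since $D(J)\le\mathrm{dep}_{\mathbf x}(J)$ and $2e^{-r}\le\beta$, we obtain (6).

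*Few-class mode.* Call $\mathbf x$ *revealing* if $\mathcal J(\mathbf x)$ contains a pure group with $\mathrm{dep}(J)>\kappa$. If revealing points have probability above $\gamma/3$, Phase I draws one with probability at least $1-\delta/2$, and Lemma 7 then excludes acceptance. We may therefore assume that they have probability at most $\gamma/3$. Also, $\Lambda(\mathbf x)\le3ns^2/\gamma$ outside a set of probability $\gamma/3$.

At every remaining $\mathbf x$, Lemma 10 shows that each pure $J\in\mathcal J(\mathbf x)$ satisfies

$$\mathrm{dep}_{\mathbf x}(J)\le6n^2s^2\kappa/\gamma=\rho/(5s).$$

If $I\subseteq H$ has $\prod_{C\in I}f_C\ge\rho^2$, then (5) gives $\prod_{C\in I}\hat f_C\ge\rho^2-\tau=\tau$. So $I\cup\{C\}\in\mathcal J(\mathbf x)$ for every $C\in H$. Lemma 9 therefore applies, for each $B_j$, to the cells of $H$ inside $B_j$. By (1), $P_H$ is the product of the corresponding expectations. The errors add up to at most $2sn\sqrt\rho=\beta$, which gives (6).

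*Conclusion.* By (5) and (6), $P_H$ is within $3\beta$ of $\prod_{C\in H}(1-\hat f_C)$. If $H=\pi$, we are done. Otherwise this product is at most $e^{-\lambda}=\beta$. Then $0\le Q_g\le\beta$ and $0\le P_g\le P_H\le4\beta$. In both cases, $|Q_g-P_g|\le4\beta=\xi$. ∎

We turn to MB-CHAIN. For each minimal powerset, fix a view that contains one of its Markov blankets, and call these views *true*. There are at most $n$ of them. For a label $i$ in the powerset $B$, let $a(i)$ be the true view of $B$. Define

$$P_i(\mathbf x)=\mathbb E[W_i\mid\mathbf x],\qquad \Delta_i(\mathbf x)=\frac{\mathbb E[g^{\mathbf x}_{B\cap[i]}\mid\mathbf x]}{\mathbb E[g^{\mathbf x}_{B\cap[i-1]}\mid\mathbf x]}\in[0,1],$$

with $0/0=0$. For an independent example $(\mathbf X',\mathbf Y')$, let $M_a(T,\mathbf x)=\mathbb E[g_T^{\mathbf x}(\mathbf Y')\mid\mathbf X'_a=\mathbf x_a]$.

**Lemma 11.** *We have $P_i=\Delta_iP_{i-1}$. Moreover, if $i\in B$, $a=a(i)$ and $B\cap[i-1]\subseteq T\subseteq[i-1]$, then*

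$$M_a(T\cup\{i\},\mathbf x)=\Delta_i(\mathbf x)\,M_a(T,\mathbf x).$$

*Proof.* The first identity follows from (1). For the second, condition on $\mathbf X'$. Then $\mathbf Y'_B$ is independent of the other labels, and its law is $p_B(\cdot\mid\mathbf x)$ whenever $\mathbf X'_a=\mathbf x_a$. Thus, for every set $S$ of labels,

$$M_a(S,\mathbf x)=\mathbb E[g^{\mathbf x}_{S\cap B}\mid\mathbf x]\ M_a(S\setminus B,\mathbf x).$$

Compare $S=T$ with $S=T\cup\{i\}$. ∎

**Proof of Theorem 2.**

*Sampling.* Let $\nu=\theta\sigma^2/3$. We require that, outside a set of $\mathbf x$ of probability $\nu$,

$$|\hat M_a(T,\mathbf x)-M_a(T,\mathbf x)|\le\nu\quad\text{for all true }a\text{ and all }T\subseteq[n].\tag{7}$$

Fix a true view. Its values of probability below $\nu/(2nK)$ have total mass at most $\nu/(2n)$. Let $m_0=O(\nu^{-2}(n+\log(K/(\nu\delta))))$, with a sufficiently large constant. By the Chernoff bound, a reference sample of size $O(nKm_0/\nu)$ contains every other value at least $m_0$ times, except with probability $\delta/(4n)$.

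For a fixed $\mathbf x$ with such a value, Hoeffding's inequality bounds the probability that some $T$ violates (7) by $2^{n+1}e^{-2m_0\nu^2}$. By Fubini's theorem and Markov's inequality, these violating $\mathbf x$ have mass at most $\nu/(2n)$, except with probability $\delta/(4n)$. A union bound over the true views gives (7) with probability at least $1-\delta/2$.

Each replacement in step 2(b) lowers $\hat{\mathbb E}[W_{i-1}(Z_i-\phi_i)^2]\in[0,1]$ by more than $2\sigma^2$. So $\phi_i$ is always a decision list of at most $1/(2\sigma^2)$ views. The functions $e_{a,i}$ and $\omega_{a,i}$ are fixed before the fresh sample is drawn. Hence $O(\sigma^{-6}k\log(d+1)+\sigma^{-4}\log(n/\delta))$ examples per step make all the statistics of 2(b) and 2(c) accurate to within $\sigma^2$, for all such lists and all views, with total failure probability $\delta/2$. These bounds give the stated sample size and running times. Assume both sampling events from now on.

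*True views keep their labels.* We prove by induction that step $i$ adds $i$ to $T_a$ for $a=a(i)$. By the induction hypothesis, Lemma 11 applies to $T_a$. Where (7) holds and $a$ is awake, it gives $|e_{a,i}-\Delta_i|\le2\nu/\theta$. Therefore

$$\mathbb E\big[P_{i-1}\omega_{a,i}|e_{a,i}-\Delta_i|\big]\le2\nu/\theta+\nu\le\sigma^2.\tag{8}$$

Since $\mathbb E[W_{i-1}Z_i\mid\mathbf x]=\Delta_iP_{i-1}$, the statistic of 2(b) has expectation

$$\mathbb E\big[P_{i-1}\omega_{a,i}\big((\phi_i-\Delta_i)^2-(e_{a,i}-\Delta_i)^2\big)\big].$$

This is at most $3\sigma^2$ when the loop stops. By (8) and the Cauchy-Schwarz inequality,

$$\mathbb E\big[P_{i-1}\omega_{a,i}|\phi_i-\Delta_i|\big]\le2\sigma.\tag{9}$$

By (8) and (9), the statistic of 2(c) for view $a$ is at most $2\sigma+2\sigma^2\le4\sigma$. This completes the induction. In addition, every view $b$ that receives $i$ satisfies

$$\mathbb E\big[P_{i-1}\omega_{b,i}|\phi_i-e_{b,i}|\big]\le5\sigma.\tag{10}$$

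*True views stay awake.* Using the final sets $T_b$, define

$$\Gamma=\sum_{i=1}^nP_{i-1}\Big(\omega_{a(i),i}|\phi_i-\Delta_i|+\sum_{b\text{ true},\ i\in T_b}\omega_{b,i}|\phi_i-e_{b,i}|\Big).$$

By (9) and (10), $\mathbb E\Gamma\le7n^2\sigma=\theta^2\gamma$. Thus $\Gamma(\mathbf x)\le\theta^2$ outside a set of probability $\gamma$. Fix such an $\mathbf x$, and let $j\le n$ be the largest index with $P_{j-1}\ge2\theta$. The sequence $P_i$ is nonincreasing and starts at $1$.

We claim that all true views are awake at every step $i\le j$. Suppose this holds before step $i$, and let $b$ be true. Then

$$\sum_{l\in T_b,\ l<i}|e_{b,l}-\Delta_l|\le\Gamma/(2\theta)\le\theta/2.$$

The ratios $e_{b,l}$ telescope, so

$$\hat M_b(T_b\cap[i-1],\mathbf x)=\prod_{l\in T_b,\ l<i}e_{b,l}\ \ge\prod_{l\in T_b,\ l<i}\Delta_l-\frac\theta2\ \ge\ P_{i-1}-\frac\theta2\ \ge\ \theta .$$

Hence $b$ is awake at step $i$, which proves the claim.

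It follows that $|\prod_{i\le j}\phi_i-P_j|\le\Gamma/(2\theta)\le\theta/2$. If $j=n$, we are done. Otherwise $P_j<2\theta$, and both $P_n$ and $\prod_{i\le n}\phi_i$ lie in $[0,3\theta]=[0,\xi]$. ∎

**Lemma 12.** *If every query of Section 4.2 is answered by a $(\xi,\gamma)$-estimate, both classifiers have regret at most $\varepsilon$. If these estimates are the exact values under a model $q$, the same holds for the mode and the F-measure maximizer of $q$.*

*Proof.* Outside a set of probability $R\gamma=\varepsilon/2$, all estimates at $\mathbf x$ have error at most $\xi$. Scores lie in $[0,1]$, so it suffices to bound the regret at such an $\mathbf x$ by $\varepsilon/2$.

Let $\mathbf y^*$ be a mode, of probability $p^*$. We may assume that $p^*\ge\varepsilon/2$. A candidate ranked at least as high as the prefix of $\mathbf y^*$ has probability at least $p^*-2\xi\ge\varepsilon/3$. Each level has at most $3/\varepsilon\le w$ prefixes of this probability. So $\mathbf y^*$ survives, and the output has probability at least $p^*-2\xi$.

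If the estimates come from $q$, any mode of $q$ has $q$-probability at least $p^*-\xi\ge\varepsilon/3$. It survives by the same count. Its probability is therefore estimated to within $\xi$, and is at least $p^*-2\xi$.

For the F-measure, the function $t\mapsto t^{|\mathbf h|-1}y_it^{|\mathbf y|}$ is nondecreasing with values in $[0,1]$. Discretizing (3) thus changes it by at most $2n/N$, under any distribution. The grid mean of $t^{|\mathbf h|-1}$ is at most $1/|\mathbf h|$, so inserting the estimates changes the result by at most $2\xi$. The score of $\mathbf 0$ has error at most $\xi$.

Both the estimated score and, when applicable, the exact score under $q$ are therefore within $2\xi+4n/N$ of the true expected score, for all $\mathbf h$. Their maximizers have regret at most $4\xi+8n/N\le\varepsilon/2$. ∎

**Proof of Theorems 3 and 4.** The partition into singletons is sound, and there are at most $n-1$ merges. The first procedure thus trains at most $n^2$ cell models and calls LP-MERGE at most $nR$ times. Allow each of these a failure probability $\delta/(n^2+nR)$. Every query is fixed before the examples that test it are drawn, so Theorem 1 applies at each call. When the procedure stops, all queries are accurately answered by the same model $q$, and Lemma 12 gives Theorem 3. The exponent in general mode depends only on $\xi=\varepsilon/12$.

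For Theorem 4, apply Theorem 2 to each query with failure probability $\delta/R$, and use Lemma 12. Computing a query at $\mathbf x$ requires at most one evaluation of each earlier estimate, so the overhead is polynomial. ∎

**Proof of Theorem 5.**

*The distribution.* Let the method use $M$ examples, and let $\mathbf X$ be uniform on a set of size $8(M+1)^2$. Draw independent uniform signs $\chi(\mathbf x)$ and a uniform $m$-subset $S$ of $[2m]$. The labels $Y_1,\dots,Y_{2m}$ are independent of each other and of $\mathbf X$, each with odds $r/m$ of being $1$. The last label satisfies

$$\Pr(Y_n=1\mid\mathbf x,\mathbf y_{[2m]})=\frac{1+\chi(\mathbf x)\psi(|\mathbf y_S|)}2,\qquad \psi(j)=(-1)^j\,\frac{\binom rj}{\binom mj}\Big(\frac mr\Big)^j .$$

Here $|\psi|\le1$, $\psi(0)=1$, and $\psi(j)=0$ for $j>r$. Every pure set is a singleton or a subset of $S\cup\{n\}$.

Let $p^0$ be the label distribution in which $Y_n$ is instead an independent fair bit. It is the average of $p(\cdot\mid\mathbf x)$ over $\chi(\mathbf x)$. Put $c=(1+r/m)^{-m}$. At every $\mathbf x$, the Bayes accuracy is $c^2\ge e^{-2r}$, whereas $p^0(\mathbf y)\le c^2/2$ for all $\mathbf y$.

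*The base learner.* Call $C$ a *hit* if $U=C\setminus\{n\}$ is contained in $S$ and $|U|>\sqrt m$. At the accuracies allowed in the theorem, let $\mathcal A$ return the true $p_C$ on a hit and $p^0_C$ otherwise. At finer accuracies, let it return $p_C$.

To check that this is valid, it is enough to consider $C=U\cup\{n\}$ with $U\subseteq S$ and $|U|\le\sqrt m$. For a uniform $r$-subset $A$ of $S$,

$$p^0(\mathbf y_S)\,\psi(|\mathbf y_S|)=c\ \mathbb E_A\big[(-1)^{|\mathbf y_S|}\,\mathbb 1[\mathrm{supp}(\mathbf y_S)\subseteq A]\big].$$

For fixed $A$, the signed measure in brackets has $\ell_1$ norm $2^r$, and summing out any coordinate of $A$ annihilates it. The marginal on $U$ of the left side therefore has norm at most

$$2^r\Pr(A\subseteq U)\le2^r(|U|/m)^r\le(2/\sqrt m)^r.$$

The distance $\mathrm{TV}(p_C(\cdot\mid\mathbf x),p_C^0)$ is half of this norm. So $\mathcal A$ is valid.

*The regret.* With probability at least $7/8$, the $M$ training points and an independent test point $\mathbf x$ are distinct. Given this event, the training labels are independent draws from $p^0$, and are independent of $S$ and $\chi(\mathbf x)$.

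Simulate the method with every call answered by $p^0_C$. The simulated calls are independent of $S$, so each is a hit with probability at most $2^{-\sqrt m}$. With overall probability at least $3/4$, the points are distinct and there is no hit. The real run then coincides with the simulation, and $\chi(\mathbf x)$ is still uniform given the output and $S$. On this event, the expected accuracy is at most $c^2/2$.

Pointwise regret is nonnegative, so the expected regret is at least $3c^2/8$. This bound therefore holds for some fixed $S$ and $\chi$. Since the regret never exceeds $c^2$, it exceeds $c^2/8$ with probability at least $1/4$. ∎

**Proof of Theorem 6.** Let $Y_1,\dots,Y_{n-1}$ be independent and uniform, and let $Y_n=F(\mathbf Y_{[n-1]})$ for a uniformly random Boolean function $F$. Let $I_i$ be the fraction of the edges of the cube in direction $i$ on which $F$ changes. By Hoeffding's inequality, all $I_i$ are at least $2/5$ with probability tending to $1$.

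Fix such an $F$ and a split $(S,[n]\setminus S)$ with $n\in S$, and choose $i\notin S$. The event $Y_n\ne F(\mathbf Y_{[n-1]})$ has probability zero under $p$. Under the product of the two marginals, its probability is

$$2\,\mathbb E\,\mathrm{Var}(F\mid\mathbf Y_{S\setminus\{n\}})\ \ge\ 2\,\mathbb E\,\mathrm{Var}(F\mid\mathbf Y_{[n-1]\setminus\{i\}})=I_i/2\ \ge\ 1/5 .$$

On the other hand, after averaging over $F$, a sample of size $M$ can be coupled with a uniform sample unless two examples agree on their first $n-1$ labels. This has probability at most $M^2/2^n$. A test that succeeds with probability $2/3$ thus needs $M=\Omega(2^{n/2})$. ∎

## References

Alon, N., Babai, L., & Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7, 567–583.

Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y., & Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*.

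Bogdanov, A., & Wang, B. (2020). Learning and testing variable partitions. In *ITCS*. arXiv:2003.12990.

Dembczyński, K., Waegeman, W., Cheng, W., & Hüllermeier, E. (2011). An exact algorithm for F-measure maximization. In *NIPS*.

Dembczyński, K., Waegeman, W., Cheng, W., & Hüllermeier, E. (2012a). On label dependence and loss minimization in multi-label classification. *Machine Learning*, 88, 5–45.

Dembczyński, K., Waegeman, W., & Hüllermeier, E. (2012b). An analysis of chaining in multi-label classification. In *ECAI*.

Devroye, L., & Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Dwork, C., Kim, M. P., Reingold, O., Rothblum, G. N., & Yona, G. (2021). Outcome indistinguishability. In *STOC*.

Even, G., Goldreich, O., Luby, M., Nisan, N., & Veličković, B. (1998). Efficient approximation of product distributions. *Random Structures & Algorithms*, 13, 1–16.

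Freund, Y., Schapire, R. E., Singer, Y., & Warmuth, M. K. (1997). Using and combining predictors that specialize. In *STOC*.

Gasse, M., & Aussem, A. (2016a). Identifying the irreducible disjoint factors of a multivariate probability distribution. In *PGM*, PMLR 52, 183–194.

Gasse, M., & Aussem, A. (2016b). F-measure maximization in multi-label classification with conditionally independent label subsets. In *ECML-PKDD*. arXiv:1604.07759.

Gasse, M., Aussem, A., & Elghazel, H. (2014). A hybrid algorithm for Bayesian network structure learning with application to multi-label learning. *Expert Systems with Applications*, 41, 6755–6772. arXiv:1506.05692.

Gasse, M., Aussem, A., & Elghazel, H. (2015). On the optimality of multi-label classification under subset zero-one loss for distributions satisfying the composition property. In *ICML*, PMLR 37, 2531–2539.

Globus-Harris, I., Kearns, M., & Roth, A. (2022). An algorithmic framework for bias bounties. In *FAccT*.

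Klivans, A., & Meka, R. (2017). Learning graphical models using multiplicative weights. In *FOCS*.

Kumar, A., Vembu, S., Menon, A. K., & Elkan, C. (2013). Beam search algorithms for multilabel learning. *Machine Learning*, 92, 65–89.

Lindenstrauss, J., & Tzafriri, L. (1977). *Classical Banach Spaces I*. Springer.

Strehl, A. L., Diuk, C., & Littman, M. L. (2007). Efficient structure learning in factored-state MDPs. In *AAAI*.

Szymański, P., Kajdanowicz, T., & Kersting, K. (2016). How is a data-driven approach better than random choice in label space division for multi-label classification? arXiv:1606.02346.

Tosh, C., & Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *ICML*.

Valiant, G. (2015). Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2).

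Zhang, M.-L., & Zhang, K. (2010). Multi-label learning by exploiting label dependency. In *KDD*.
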